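# A MONOTONE MONTE-CARLO EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The EM algorithm never lowers the likelihood, but this guarantee is lost when its E-step is simulated. We restore it exactly, in distribution, with a nested Gibbs sampler that keeps its past imputations. For any latent-variable model with bounded likelihood, any Monte-Carlo sample size, and any number of inner cycles, the likelihood of the iterates is stochastically increasing and converges almost surely, provided the conditional draws are exact. More is true for exponential-family augmented data when the likelihood has compact level sets. One imputation per iteration then gives convergence to a stationary value. A further level of nesting, which requires a non-conjugate parameter draw, hides each imputation in a pool of others. If the pools grow, the algorithm remains monotone and reaches the global maximum almost surely. If they grow slowly and the maximizer is unique and nondegenerate, the same run yields an estimate whose limiting error matches a minimax bound from the Gaussian case. We also show that no nontrivial algorithm that sees the data only through imputations can guarantee ascent along every path, or from a fixed starting value.

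**Key words and phrases:** Ascent property, data augmentation, Gibbs sampler, hierarchical models, importance sampling, MCEM algorithm, missing information, nested EM, stochastic ordering.

## 1. Introduction

The theory of the EM algorithm (Dempster, Laird and Rubin (1977), Wu (1983)) rests on one inequality: an iteration cannot decrease the likelihood. The inequality holds in every model, needs no tuning, and keeps the iterates in a level set. Van Dyk (2000) showed that it survives nesting, in which one expensive E-step is followed by several cheap cycles. His ascent theorem assumes an exact E-step. His examples use the Monte-Carlo E-step of Wei and Tanner (1990), and with a fixed Monte-Carlo sample size the loglikelihood is seen to oscillate near the mode.

Much of the literature on Monte-Carlo EM compensates for this loss of ascent (see Neath (2013) and Ruth (2024) for reviews). Booth and Hobert (1999) enlarge the sample when simulation error dominates the step. Caffo, Jank and Jones (2005) enlarge it until an asymptotic confidence bound indicates ascent. Papaspiliopoulos and Sermaidis (2007) obtain monotonicity of a simulated likelihood. The convergence theory of Fort and Moulines (2003) uses growing samples and reinitialization. That of Delyon, Lavielle and Moulines (1999), for stochastic approximation EM, either assumes stability or enforces it by truncation. To our knowledge, no version has been shown to have an exact ascent property for the true likelihood in all models and at all sample sizes.

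Our construction starts from the partially blocked Gibbs sampler that motivated van Dyk's algorithm. That sampler draws the expensive latent variables once, and then alternates several times between the cheap latent variables and the parameter. We make one change: the last imputation of each iteration is kept permanently, as though it were new data. The joint density of two successive iterates then turns out to be a symmetric function divided by a power of the likelihood of the first. A move between two points is therefore always more probable in the uphill direction.

Old imputations hold the parameter back, so we also need to reduce the information that they carry. We do so by hiding each imputation among draws made at the previous iterate. This is another nested augmentation, and its likelihood is an importance sampling ratio of the kind van Dyk used to monitor convergence.

Several ingredients have precedents. Prior feedback and related methods (Robert (1993), Doucet, Godsill and Robert (2002), Gaetan and Yao (2003)) replicate the latent data in order to target powers of the likelihood. These targets are stochastically ordered, but the samplers only approach them, whereas our ascent theorem requires no chain to reach equilibrium. Accumulating imputations recalls stochastic approximation EM and sequential imputation (Kong, Liu and Wong (1994)). Our symmetry has the form of the exchange fluctuation relation of statistical physics (Jarzynski and Wójcik (2004)). Writing an importance sampling estimate as a density on a larger space is a known device (Andrieu, Doucet and Holenstein (2010), Domke and Sheldon (2018)), and maximizing such an estimate is the method studied by Geyer (1994).

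Section 2 defines the algorithm and proves ascent and convergence. Section 3 introduces pooling, proves convergence to the global maximum, derives the limiting error, and shows what cannot be improved. Section 4 treats hierarchical probit and t models, and Section 5 discusses limitations.

## 2. The Cumulative EM Algorithm

### 2.1. Nested augmentation

Fix the observed data and consider two nested augmentations, $Y_{\text{aug}\,1}=(Y_{\text{obs}},Y_{\text{mis}\,1})$ and $Y_{\text{aug}\,2}=(Y_{\text{aug}\,1},Y_{\text{mis}\,2})$. Let $f_2(Y_{\text{aug}\,2}|\theta)$ be the augmented-data density, multiplied by the prior density if a posterior mode is wanted, and put

$$f_1(Y_{\text{aug}\,1}|\theta)=\int f_2\,dY_{\text{mis}\,2},\qquad f(\theta)=\int f_1\,dY_{\text{mis}\,1},\qquad \ell(\theta)=\log f(\theta).$$

We call $f$ the likelihood in either case. Densities are jointly measurable and are taken with respect to $\sigma$-finite measures. Our only other standing assumption is that **$f$ is positive and bounded on the parameter space $\Theta$.** For a density $q$ on $\Theta$ we write $q(g)=\int g(\theta)q(\theta)\,d\theta$.

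### 2.2. The algorithm

Choose any probability density $q_0$ on $\Theta$ and draw $\theta^{(0)}$ from it. Iteration $t\ge0$ of the *cumulative EM algorithm*, with sample size $L_t\ge1$ and $K=K_t\ge1$ cycles, is as follows.

**Outer step:** Draw $Y^{(l)}_{\text{aug}\,1}$, $l=1,\dots,L_t$, independently from $p(Y_{\text{aug}\,1}|Y_{\text{obs}},\theta^{(t)})$.

**Cycle $k$, for $k=1,\dots,K$:** Independently for each $l$, draw $Y^{(l)}_{\text{aug}\,2}$ from $p(Y_{\text{aug}\,2}|Y^{(l)}_{\text{aug}\,1},\theta^{(t+\frac{k-1}{K})})$. Then draw $\theta^{(t+\frac kK)}$ from the density proportional to

$$q_t(\theta)\prod_{l=1}^{L_t}f_2(Y^{(l)}_{\text{aug}\,2}|\theta).\tag{2.1}$$

The last draw is $\theta^{(t+1)}$, and **$q_{t+1}$ is the density from which it was drawn.**

Thus $\log q_t$ accumulates the Monte-Carlo estimates of the EM objective function, and a draw replaces the maximization. In an exponential family with conjugate $q_0$, only a running total of sufficient statistics is stored.

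Let $\mathcal F_t$ be generated by everything drawn before $\theta^{(t)}$. Given $\mathcal F_t$, the iterate $\theta^{(t)}$ has density $q_t$, and it is $\mathcal F_{t+1}$-measurable. We allow $L_t$, $K_t$, and the augmentation scheme itself to depend on $\mathcal F_t$, provided that $f$ is unchanged. They may not depend on $\theta^{(t)}$. All draws are assumed exact.

### 2.3. Ascent and convergence

Write $\ell_t=\ell(\theta^{(t)})$.

**Theorem 1.** *For every $t$ and every nondecreasing $\varphi$ with $\varphi\circ\ell$ bounded,*

$$\mathrm E\big[\varphi(\ell_{t+1})-\varphi(\ell_t)\,\big|\,\mathcal F_t\big]=\mathrm E\Big[\,|\varphi(\ell_{t+1})-\varphi(\ell_t)|\,\tanh\frac{L_t|\ell_{t+1}-\ell_t|}{2}\,\Big|\,\mathcal F_t\Big].\tag{2.2}$$

*Consequently $q_t(\varphi\circ\ell)$ is a submartingale, and*

$$\Pr(\ell_{t+1}>c)\ge\Pr(\ell_t>c)\quad\text{for all }c\text{ and }t.$$

*If $q_t(f^{-L_t})<\infty$, then $\mathrm E[f(\theta^{(t+1)})^{-L_t}|\mathcal F_t]$ is nonincreasing in the number of cycles $K_t$.*

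**Proof.** Condition on $\mathcal F_t$ and drop the subscript from $q_t$, $L_t$ and $K_t$. Let $y_i$ denote the $L$ copies of $Y_{\text{aug}\,i}$, and let $F_i(y_i|\theta)$ be the product of their $f_i$. The normalizing constant $c(y_2)$ of (2.1) integrates to $q(f^L)<\infty$, so it is finite almost everywhere. Values with $c(y_2)=0$ occur with probability zero.

Given $y_1$, a cycle moves the parameter with some transition density $P_{y_1}$. Put $\pi_{y_1}(\theta)=q(\theta)F_1(y_1|\theta)$. Then

$$\pi_{y_1}(\theta)P_{y_1}(\theta,\theta')=\int\frac{q(\theta)F_2(y_2|\theta)\;q(\theta')F_2(y_2|\theta')}{c(y_2)}\,dy_{\text{mis}\,2}.\tag{2.3}$$

This is symmetric in $(\theta,\theta')$, so $P_{y_1}$ and its powers are reversible with respect to $\pi_{y_1}$.

The outer step draws $y_1$ with density $F_1(y_1|\theta^{(t)})/f(\theta^{(t)})^L$. Hence $(\theta^{(t)},\theta^{(t+1)})$ has joint density

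$$\frac{\kappa(\theta,\theta')}{f(\theta)^L},\qquad\text{where}\quad\kappa(\theta,\theta')=\int\pi_{y_1}(\theta)P^K_{y_1}(\theta,\theta')\,dy_1=\kappa(\theta',\theta).\tag{2.4}$$

Write $f=f(\theta)$, $f'=f(\theta')$, $\Delta=\log(f'/f)$, and $a=\varphi(\log f')-\varphi(\log f)$. Interchanging $\theta$ and $\theta'$ changes the signs of $a$ and $\Delta$. Therefore

$$\begin{aligned}\iint a\,\kappa f^{-L}&=\frac12\iint a\,\kappa\,(f^{-L}-f'^{-L})\\&=\frac12\iint a\tanh\Big(\frac{L\Delta}2\Big)\,\kappa\,(f^{-L}+f'^{-L})=\iint a\tanh\Big(\frac{L\Delta}2\Big)\,\kappa f^{-L}.\end{aligned}$$

Since $a\Delta\ge0$, this is (2.2). Its left side equals $\mathrm E[q_{t+1}(\varphi\circ\ell)|\mathcal F_t]-q_t(\varphi\circ\ell)$, which gives the submartingale property. Taking $\varphi$ to be an indicator gives the stochastic ordering.

Finally, by (2.4), the last expectation in the theorem is $\int\langle f^{-L},P_{y_1}^Kf^{-L}\rangle\,dy_1$, with the inner product of $L^2(\pi_{y_1})$. At $K=0$ it equals $q(f^{-L})<\infty$. By (2.3), $P_{y_1}$ is a positive semidefinite self-adjoint contraction, as in Liu, Wong and Kong (1994). Each inner product is therefore nonincreasing in $K$. ∎

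Equation (2.4) has a direct reading. Given the two points visited, the odds that the better one came second are $\exp(L_t|\ell_{t+1}-\ell_t|)$ to one.

For EM, ascent and boundedness imply that the loglikelihood converges. The same conclusion holds here, even if $L_t=1$ throughout.

**Theorem 2.** *Almost surely, $\ell_t$ converges to a finite limit $\ell_\infty$, and $q_t(f)\to e^{\ell_\infty}$. Moreover $\Pr(\ell_\infty<c)\le\Pr(\ell_0<c)$ for all $c$, and*

$$\sum_{t\ge1}\mathrm E\,\mathrm{Var}_{q_t}(\sqrt f\,)\le\sup f.\tag{2.5}$$

**Proof.** Let $g=\sqrt f$. For positive $f$ and $f'$, and $L\ge1$,

$$|f'-f|\tanh\frac{L|\log f'-\log f|}{2}\ge\frac{(f'-f)^2}{f'+f}\ge(\sqrt{f'}-\sqrt f\,)^2.$$

Summing (2.2) with $\varphi=\exp$ thus gives $\sum_t\mathrm E\{g(\theta^{(t+1)})-g(\theta^{(t)})\}^2\le\sup f$. Since $\theta^{(t)}$ is $\mathcal F_{t+1}$-measurable, the $t$th term is at least $\mathrm E\,\mathrm{Var}_{q_{t+1}}(g)$. This proves (2.5).

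By (2.5), both $g(\theta^{(t)})-q_t(g)$ and $\mathrm{Var}_{q_t}(g)$ tend to zero almost surely. The bounded submartingale $q_t(g)$ converges. So $f(\theta^{(t)})$ and $q_t(f)$ have a common limit $e^{\ell_\infty}$. Fatou's lemma and Theorem 1 give $\Pr(\ell_\infty<c)\le\Pr(\ell_0<c)$, and letting $c\to-\infty$ shows that $\ell_\infty$ is finite. ∎

To identify the limit we use the following condition.

**Condition E.** The set $\Theta\subset\mathbb R^d$ is open and convex. For a suitable dominating measure,
$$f_2(Y_{\text{aug}\,2}|\theta)=\exp\{\theta^\top S(Y_{\text{aug}\,2})-A(\theta)\}.$$
The functions $A$ and $\log q_0$ are finite and smooth on $\Theta$, and each set $\{\ell\ge c\}$ is a compact subset of $\Theta$.

Under Condition E the log-Laplace transform $B=\ell+A$ is smooth, and hence so is $\ell$. No concavity of $\ell$ is assumed. By Theorem 2, almost every run stays in a compact set without any truncation.

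**Theorem 3.** *Under Condition E, with $L_t$ bounded, $\ell_\infty$ is almost surely the value of $\ell$ at a stationary point. If $\theta^*$ is the only stationary point, then $\theta^{(t)}\to\theta^*$ almost surely.*

**Proof.** We have

$$\log q_t=\log q_0-\Big(\sum_{s<t}L_s\Big)A+\text{a smooth convex function}.\tag{2.6}$$

Thus $\nabla^2\log q_t\ge-CtI$ on any compact set, for $t\ge1$ and a constant $C$ depending on the set.

Each nonstationary point lies in a ball on which some directional derivative $\partial g$ of $g=\sqrt f$ is at least a positive constant $b$. Let $\chi\ge0$ be smooth, compactly supported in this ball, and equal to one near the point. Put $\xi=\partial(\chi q_t)/q_t$. Integration by parts gives

$$q_t(\xi)=0,\qquad q_t(g\xi)=-q_t(\chi\,\partial g),\qquad q_t(\xi^2)=q_t\{(\partial\chi)^2-\chi^2\partial^2\log q_t\}\le C't.$$

By the Cauchy–Schwarz inequality, $b^2q_t(\chi)^2\le C't\,\mathrm{Var}_{q_t}(g)$. So (2.5) implies

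$$\sum_{t\ge1} q_t(\chi)^2/t<\infty\quad\text{almost surely}.\tag{2.7}$$

Choose countably many such $\chi$ so that the interiors of the sets $\{\chi=1\}$ cover all nonstationary points.

Suppose $\ell_\infty$ is not a stationary value. For small $\epsilon$, the compact set $\{|\ell-\ell_\infty|\le\epsilon\}$ then has no stationary point, and finitely many of the sets $\{\chi=1\}$ cover it. Its $q_t$-probability tends to one by the proof of Theorem 2, contradicting (2.7). A unique stationary point is the unique maximizer, so the last assertion follows from compactness of the level sets. ∎

## 3. Efficient Implementation by Pooling

We assume Condition E for the rest of the paper, and write $p(z|\theta)=f_1(z|\theta)/f(\theta)$ for the density of an outer draw. These densities have a common support.

### 3.1. A further level of nesting

Fix a reference point $\vartheta$ and an integer $J\ge1$. Draw one imputation from $p(\cdot|\theta)$ and $J-1$ from $p(\cdot|\vartheta)$, independently, and shuffle them. The resulting pool has density

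$$\bar w(\theta)\prod_{j=1}^Jp(z_j|\vartheta),\qquad\text{where}\quad\bar w(\theta)=\frac1J\sum_{j=1}^J\frac{p(z_j|\theta)}{p(z_j|\vartheta)}.\tag{3.1}$$

Multiplied by $f(\theta)$, this is an augmented-data likelihood whose integral is $f(\theta)$. As a function of $\theta$, the product is proportional to $\sum_jf_1(z_j|\theta)/f_1(z_j|\vartheta)$, in which the intractable $f$ does not appear.

The *pooled algorithm* uses this augmentation with $\vartheta=\theta^{(t-1)}$, where $\theta^{(-1)}$ is any fixed point of $\Theta$. Given a deterministic sequence $J_t$, iteration $t$ is as follows.

**Outer step:** Independently draw $Z_1$ from $p(\cdot|\theta^{(t)})$ and $Z_2,\dots,Z_{J_t}$ from $p(\cdot|\theta^{(t-1)})$.

**Parameter step:** Draw $\theta^{(t+1)}$ from

$$q_{t+1}(\theta)\propto q_t(\theta)\,\frac1{J_t}\sum_{j=1}^{J_t}\frac{f_1(Z_j|\theta)}{f_1(Z_j|\theta^{(t-1)})}.\tag{3.2}$$

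The shuffle can be omitted because (3.2) is symmetric in the $Z_j$. This is the cumulative EM algorithm with $L_t=K_t=1$ and the pool serving as both augmentations. The reference point is $\mathcal F_t$-measurable, so **Theorems 1 and 2 apply.** Sums and integrals of log-convex functions are log-convex, so (2.6) and Theorem 3 also hold.

Write $\zeta=\log\bar w$ and $\lambda(z,\theta)=\log p(z|\theta)$. In this notation,

$$q_{t+1}=q_t\exp(\ell+\zeta_t)/c_t,\tag{3.3}$$

where $c_t$ is a normalizing constant.

### 3.2. Convergence to the global maximum

We first record two estimates.

**Lemma 1.** *Let $\mathcal C\subset\Theta$ be compact and convex.*

*(a) There are a function $G\ge1$ and a constant $\alpha>0$ such that $|\nabla^k\lambda(z,u)|\le G(z)^k$ for $u\in\mathcal C$ and $k=1,2,3$, and*
$$\sup_{\theta\in\mathcal C}\int e^{\alpha G(z)}p(z|\theta)\,dz<\infty.$$

*(b) For a pool with density (3.1), $\mathrm E|\zeta(u)|\to0$ as $J\to\infty$, uniformly in $u,\theta,\vartheta\in\mathcal C$.*

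**Proof.** (a) Write $\lambda(z,u)=b(u)-B(u)$, where $b(u)=\log\int e^{u^\top S}dY_{\text{mis}\,2}$ depends on $z$. For almost every $z$, $b$ is finite on a countable dense set, and hence on $\Theta$ by convexity.

Choose $\delta>0$ and points $v_1,\dots,v_n\in\Theta$ whose convex hull contains the $\delta$-neighborhood $\mathcal C_\delta$ of $\mathcal C$. For $\theta\in\mathcal C$ put $M=\max_ib(v_i)-b(\theta)\ge0$. Under $p(\cdot|\theta)$,
$$\mathrm Ee^M\le\sum_ie^{B(v_i)-B(\theta)},$$
which is bounded over $\theta\in\mathcal C$.

Convexity gives $b-b(\theta)\le M$ on $\mathcal C_\delta$. Let $\beta=\delta/\mathrm{diam}\,\mathcal C_\delta$. For $u\in\mathcal C_\delta$, the point $\theta-\beta(u-\theta)$ also lies in $\mathcal C_\delta$, so convexity gives $b(u)-b(\theta)\ge-M/\beta$. It follows that, for $u\in\mathcal C$ and each coordinate $S_i$,
$$\mathrm E(e^{\pm\delta S_i}|z,u)\le e^{(1+1/\beta)M}.$$
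The conditional moments of $S$ of order $k\le3$ are therefore at most $C(1+M)^k$. So are its conditional cumulants, which are the derivatives of $b$. Hence $G=1+\max_{k\le3}\sup_{\mathcal C}|\nabla^k\lambda|^{1/k}$ is at most $C'(1+M)$, proving (a).

(b) The weights $w_j=p(Z_j|u)/p(Z_j|\vartheta)$ satisfy $|\log w_j|\le G(Z_j)\,\mathrm{diam}\,\mathcal C$. For $j\ge2$ they are independent with mean one. They are uniformly integrable, because $\mathrm E(w_j;w_j>a)$ is the probability that the weight exceeds $a$ under $p(\cdot|u)$, and (a) controls this probability. The weight $w_1$ is uniformly tight. Thus $\bar w(u)\to1$ in probability, uniformly. Also

$$\frac1J\sum_j\log w_j\le\zeta(u)\le|\log w_1|+\Big(\frac1J\sum_{j\ge2}w_j\Big)^{1/2}.$$

So $\zeta(u)$ has uniformly bounded second moments, and (b) follows. ∎

**Theorem 4.** *Under Condition E, if $J_t\to\infty$ at any rate, the pooled algorithm satisfies $\ell(\theta^{(t)})\to\max\ell$ almost surely.*

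**Proof.** By (3.1), the ratio $\bar w_s(u)/\bar w_s(\theta^{(s)})$ has mean one given $\mathcal F_s$ and $\theta^{(s)}$. Integrating over $u$ shows that
$$\prod_{s<t}\frac{c_s}{\bar w_s(\theta^{(s)})\,q_s(f)}$$
is a nonnegative martingale. It is therefore almost surely bounded.

Let $\nu$ be the uniform density on a closed ball $V\subset\Theta$. Jensen's inequality gives $\nu(\log q_t)\le-\log\mathrm{vol}(V)$. Combining this with (3.3) and the martingale bound, there is an almost surely finite $C$ such that, for all $t$,

$$\sum_{s<t}\{\nu(\ell)-\log q_s(f)\}\le C+\sum_{s<t}\epsilon_s,\qquad\epsilon_s=\nu(|\zeta_s|)+|\zeta_s(\theta^{(s)})|.\tag{3.4}$$

Fix a compact convex set $\mathcal C\supset V$, and consider the event that all iterates lie in $\mathcal C$. By Lemma 1(b), the expectation of $\epsilon_s$ on this event tends to zero. By Fatou's lemma, $\liminf t^{-1}\sum_{s<t}\epsilon_s=0$ almost surely on the event. Dividing (3.4) by $t$ and using Theorem 2 gives $\nu(\ell)\le\ell_\infty$ there.

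Countably many such events have a union of probability one. Shrinking $V$ to a maximizer completes the proof. ∎

### 3.3. Choosing $J_t$

Let $\theta^*$ maximize $\ell$, and suppose $I_{\text{obs}}=-\nabla^2\ell(\theta^*)$ is positive definite. Let $I_{\text{mis}\,1}$ be the variance of $\nabla\lambda(Z,\theta^*)$ under $p(\cdot|\theta^*)$, and let $r_1,\dots,r_d$ be the eigenvalues of $I_{\text{obs}}^{-1}I_{\text{mis}\,1}$. Then $r_i/(1+r_i)$ are the fractions of missing information for the *smaller* augmentation, that is, the eigenvalues of van Dyk's rate matrix $DM_1$.

Let $N_t=\sum_{s<t}J_s$ count the outer draws. Besides the iterate $\theta^{(t)}$, we consider the nearby mode $\hat\theta_t$, defined for large $t$ as the maximizer of $q_t$ within distance $t^{-1/4}$ of $\theta^{(t)}$. Below, $\chi_1^2,\dots,\chi_d^2$ are independent chi-square variables, each with one degree of freedom.

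**Theorem 5.** *Assume Condition E, that $I_{\text{obs}}$ is positive definite, and one of the following.*

*(a) $J_t=J>\max_ir_i$ for all $t$, and $\theta^*$ is the only stationary point. Put $x_i=r_i/J$.*

*(b) $J_t$ is nondecreasing and unbounded, $J_{2t}/J_t\to1$, and $\theta^*$ is the only global maximizer. Put $x_i=0$.*

*Then, for the pooled algorithm, in distribution,*

$$2t\{\ell(\theta^*)-\ell(\theta^{(t)})\}\to\sum_{i=1}^d\frac{\chi_i^2}{1-x_i^2},\qquad 2N_t\{\ell(\theta^*)-\ell(\hat\theta_t)\}\to\sum_{i=1}^d\frac{r_i\chi_i^2}{1-x_i^2}.\tag{3.5}$$

**Proof.** After an affine change of parameter, $\theta^*=0$, $I_{\text{obs}}=I$ and $I_{\text{mis}\,1}=R=\mathrm{diag}(r_i)$. Put
$$H=\mathrm{diag}(1+x_i),\qquad\Lambda=\mathrm{diag}\{x_i/(1+x_i)\},\qquad\sigma_t=(t/J_t)^{1/2},$$
and fix $\gamma$ with $\|\Lambda\|<\gamma<1/2$. In both cases $J_t$ is slowly varying, so $N_t\sim tJ_t$. By Theorem 3 or 4, $\theta^{(t)}\to0$ almost surely.

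We use the conditional Borel–Cantelli lemma, the martingale central limit theorem, and the martingale strong law (Hall and Heyde (1980)). We need the last in this form: a square-integrable martingale whose conditional variances sum to $V_t$ is almost surely $O(1+V_t^{0.6})$.

*Step 1: one pool.* Let $U$ be a closed ball about zero of small radius $\delta$, and let $\theta,\vartheta\in U$. Put $h=|\theta|+|\vartheta|$. The constants in this step do not depend on $\theta$, $\vartheta$ or $J$.

Take $G$ from Lemma 1 for a fixed ball containing $U$, and write $G_j=G(Z_j)$. The first three derivatives of $\zeta$ at $u\in U$ are bounded by a multiple of $\sum_jw_jG_j^3/\sum_jw_j$. Since $1/\bar w\le J^{-1}\sum_j1/w_j$, they are bounded throughout $U$ by

$$\Gamma=C\Big(\frac1J\sum_jG_j^3e^{2\delta G_j}\Big)\Big(\frac1J\sum_je^{2\delta G_j}\Big).$$

For small $\delta$, Lemma 1(a) shows that $\mathrm E\Gamma^2$ is bounded.

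Let $s_j=\nabla\lambda(Z_j,\vartheta)$, with average $\bar s$. All weights equal one at $u=\vartheta$, so

$$\nabla\zeta(\vartheta)=\bar s,\qquad\nabla^2\zeta(\vartheta)=\frac1J\sum_j\{\nabla^2\lambda(Z_j,\vartheta)+s_js_j^\top\}-\bar s\bar s^\top.$$

For $j\ge2$, both $s_j$ and the term in braces have mean zero. We also have the expansion

$$\frac{p(z|\theta)}{p(z|\vartheta)}=1+(\theta-\vartheta)^\top\nabla\lambda(z,\vartheta)+O\big(h^2G(z)^2e^{2\delta G(z)}\big).$$

Together with Lemma 1(a) and the same expansion about zero, it gives $\mathrm Es_js_j^\top=R+O(h)$ for all $j$. For $j=1$ it gives $\mathrm Es_1=R(\theta-\vartheta)+O(h^2)$, and shows that the term in braces has mean $O(h)$. By independence,

$$\mathrm{Var}(\bar s)=\frac{R+O(h)}J,\qquad\mathrm E|\bar s-\mathrm E\bar s|^4=O(J^{-2}),\qquad\mathrm E\nabla^2\zeta(\vartheta)=-\frac RJ+O(h).\tag{3.6}$$

Taylor's theorem gives $\nabla\zeta(0)=\bar s-\nabla^2\zeta(\vartheta)\vartheta+O(\Gamma h^2)$. Hence

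$$\mathrm E\nabla\zeta(0)=\frac{R\theta}J+O(h^2),\qquad\nabla\zeta(0)-\bar s=O(\Gamma h).\tag{3.7}$$

We apply these estimates conditionally on $\mathcal F_t$ and $\theta^{(t)}$, with $h_t=|\theta^{(t)}|+|\theta^{(t-1)}|$. Martingale differences formed from a pool are set to zero if either iterate is outside $U$. Almost surely this changes only finitely many terms.

*Step 2: the shape of $q_t$.* By (3.3), (3.6) and the strong law, almost surely and uniformly in $u\in U$,

$$\nabla\log q_t(u)=O(t),\qquad t^{-1}\nabla^2\log q_t(u)=-H+O(|u|)+o(1).\tag{3.8}$$

The constant in $O(|u|)$ is nonrandom. We may therefore shrink $U$ so that eventually $\nabla^2\log q_t\le-tI/2$ on $U$.

Let $m_t$ maximize $q_t$ over $U$. The gradient bound and $\int q_t=1$ give $q_t(m_t)=O(t^d)$. Thus $q_t(u)\le O(t^d)\exp(-t|u-m_t|^2/4)$ on $U$. Since $\theta^{(t)}\in U$ eventually, the conditional Borel–Cantelli lemma gives $q_t(U)\to1$ and

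$$|\theta^{(t)}-m_t|\le t^{-0.4}\quad\text{for all large }t.\tag{3.9}$$

In particular $m_t\to0$, and eventually $m_t$ is interior to $U$ and equals $\hat\theta_t$. With $D_t=\nabla\log q_t(0)$, (3.8) now gives

$$m_t=\{H^{-1}+o(1)\}D_t/t.\tag{3.10}$$

The ratio $q_t(m_t+v/\sqrt t)/q_t(m_t)$ tends to $\exp(-v^\top Hv/2)$. It is at most $\exp(-|v|^2/4)$ while its argument is in $U$. By dominated convergence, the conditional law of $\sqrt t(\theta^{(t)}-m_t)$ given $\mathcal F_t$ tends to $N(0,H^{-1})$ almost surely. For the same reason, $(\theta^{(t)}-m_t)1\{\theta^{(t)}\in U\}$ has conditional mean $o(t^{-1/2})$ and conditional variance $O(1/t)$. The strong law then gives

$$\sum_{s<t}(\theta^{(s)}-m_s)/J_s=o(\sigma_t)\quad\text{almost surely}.\tag{3.11}$$

*Step 3: a preliminary rate.* Since $\nabla\ell(0)=0$, (3.3) and (3.7) give, for large $t$,

$$D_{t+1}=D_t+\frac{R\theta^{(t)}}{J_t}+\eta_t+\eta_t'+O(h_t^2).\tag{3.12}$$

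Here $\eta_t$ is $\bar s_t$ centered at its conditional mean, and $\eta'_t$ is a martingale difference with conditional variance $O(h_t^2)$. By (3.10), $Rm_t/J_t=\{\Lambda+o(1)\}D_t/t$.

For nonnegative sequences, induction on $\sum_{1\le s<t}a_s/s$ gives the Gronwall inequality

$$a_t\le b_t+\gamma\sum_{1\le s<t}\frac{a_s}s\ \text{ for all }t\quad\Longrightarrow\quad a_t\le b_t+t^\gamma\sum_{1\le s<t}\frac{b_s}{s^{1+\gamma}}.\tag{3.13}$$

Take $a_t=\max_{s\le t}|D_s|$. The martingale sums in (3.12) are $O(t^{0.6})$. By (3.9) and (3.10), $h_t^2\le o(1)a_t/t+O(t^{-0.4})$. So the hypothesis of (3.13) holds with $b_t=O(t^{0.6})$, and $D_t=O(t^{0.6})$ almost surely. It follows that $h_t=O(t^{-0.4})$. The partial sums of the last two terms in (3.12) are then $O(t^{0.2})=o(\sigma_t)$.

*Step 4: the limit law.* Define $D_1^\circ=0$ and $D^\circ_{t+1}=(I+\Lambda/t)D_t^\circ+\eta_t$. The coefficient of $\eta_s$ in coordinate $i$ of $D_t^\circ$ is at most $(t/s)^{\Lambda_{ii}}$. It is asymptotic to this value as $s\to\infty$, uniformly in $t>s$.

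By (3.6), $\mathrm E|D_t^\circ|^2=O(\sigma_t^2)$, and the summed conditional covariances of $D_t^\circ/\sigma_t$ tend to $R(I-2\Lambda)^{-1}$. Lyapunov's condition holds because $\|\Lambda\|<1/2$ implies
$$\sigma_t^{-4}\sum_{1\le s<t}(t/s)^{4\|\Lambda\|}J_s^{-2}\to0.$$
Therefore $D_t^\circ/\sigma_t\to N(0,R(I-2\Lambda)^{-1})$ in distribution.

Now take $a_t=|D_t-D_t^\circ|$ and fix $\epsilon>0$. By (3.11), (3.12) and Step 3, the hypothesis of (3.13) holds with

$$b_t=C_\epsilon+\epsilon\Big(\sigma_t+\sum_{1\le s<t}|D_s^\circ|/s\Big),$$

where $C_\epsilon$ is almost surely finite. In the conclusion of (3.13), the constant contributes $O(t^\gamma)=o(\sigma_t)$. The remainder is $\epsilon$ times a nonnegative variable, free of $\epsilon$, with mean $O(\sigma_t)$. Since $\epsilon$ is arbitrary, $(D_t-D_t^\circ)/\sigma_t\to0$ in probability.

By (3.10), $\sqrt{N_t}\,m_t$ is asymptotically centered normal with covariance
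$$H^{-2}R(I-2\Lambda)^{-1}=\mathrm{diag}\{r_i/(1-x_i^2)\}.$$
By Step 2, $\sqrt t(\theta^{(t)}-m_t)$ is asymptotically independent of it. So $\sqrt t\,\theta^{(t)}$ is asymptotically centered normal, with independent coordinates of variance

$$\frac{x_i}{1-x_i^2}+\frac1{1+x_i}=\frac1{1-x_i^2}.$$

Since $\ell(0)-\ell(u)\sim|u|^2/2$ as $u\to0$, both limits in (3.5) follow. ∎

Under (b), the single rule $J_t=\lceil\log(t+2)\rceil$ gives ascent at every iteration, convergence to the global mode, and the limit $\sum_ir_i\chi_i^2$ for $\hat\theta_t$. It requires no knowledge of the $r_i$. The same limit arises for Monte-Carlo likelihood simulated at the mode itself (Geyer (1994)). With a fixed pool, as in (a), the monotone iterates themselves have loglikelihood error of order $1/N_t$.

### 3.4. What cannot be improved

Given positive $r_1,\dots,r_d$, consider the model with independent coordinates

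$$W_i\sim N\Big(\theta_i,\frac1{1+r_i}\Big),\qquad y_i|W_i\sim N\Big(W_i,\frac{r_i}{1+r_i}\Big),$$

where $y$ is observed and $W$ is missing. Here $\ell(\theta)=-|\theta-y|^2/2$ up to a constant, and the $r_i$ have their meaning from Section 3.3.

Call an algorithm *simulation-based* if it learns about $y$ only by drawing from $p(W|y,\theta)$ at parameter values of its choice. It may be adaptive and randomized. Monte-Carlo EM and both algorithms above are of this kind when they are initialized without using $y$.

**Theorem 6.** *Consider any simulation-based algorithm in this model.*

*(a) If it returns $\hat\theta$ after $N$ draws, then for every $c$,*

$$\sup_y\Pr\big[2N\{\max\ell-\ell(\hat\theta)\}>c\big]\ge\Pr\Big(\sum_ir_i\chi_i^2>c\Big).$$

*(b) Suppose that, for every $y$, it produces $\theta$ and $\theta'$ after finitely many draws. If $\ell(\theta')\ge\ell(\theta)$ almost surely for every $y$, then $\theta'=\theta$ almost surely. If $\theta$ is a fixed starting value, the same conclusion follows from $\mathrm E\ell(\theta')\ge\ell(\theta)$ for every $y$.*

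**Proof.** For a draw made at $\theta$, the vector with coordinates $(1+r_i)W_i-r_i\theta_i$ has distribution $N(y,R)$, whatever $\theta$ is. The algorithm is thus a randomized procedure based on independent $N(y,R)$ observations.

The sample mean is minimax for a normal mean under every loss with convex symmetric sublevel sets (van der Vaart (1998, Section 8.4)). Applying this to the indicator of $N|\hat\theta-y|^2>c$ proves (a).

For (b), the laws of a finite run under different values of $y$ have the same null sets. Under the first hypothesis it follows that, almost surely, $|\theta'-v|\le|\theta-v|$ for every rational vector $v$. This forces $\theta'=\theta$. Under the second hypothesis, the choice $y=\theta$ forces $\theta'=\theta$ almost surely for that $y$, and hence for all $y$. ∎

Part (b) shows that both the random start and the distributional form of Theorem 1 are necessary. The bound in (a) is exactly the limit law for $\hat\theta_t$ in Theorem 5(b).

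For the monotone iterates themselves, suppose all $r_i$ equal $r\ge1$, and take $J=\lceil2r\rceil$ in Theorem 5(a). The limit law of $2N_t\{\ell(\theta^*)-\ell(\theta^{(t)})\}$ then has mean at most $4dJ/3\le4dr$. The lower bound has mean $dr$, so in this case exact ascent costs at most a factor of four in the limit.

## 4. Examples

We check that the results cover the two models of van Dyk (2000), with conjugate priors added to keep the mode away from the boundary.

### 4.1. Hierarchical probit model

Let $\psi_i\sim N(\mu,T)$ and $\omega_i|\psi_i\sim N(X_i\psi_i,I)$ for $i=1,\dots,m$, with only the signs of the components of $\omega_i$ observed. Take $Y_{\text{mis}\,1}=\omega$, $Y_{\text{mis}\,2}=\psi$, and the natural parameter $\theta=(T^{-1}\mu,T^{-1})$.

Let the prior $p(\theta)$ be proportional to the $N(\mu,T)$ likelihood of a finite set of pseudo-observations that lie in no hyperplane. This function has compact level sets, and the probability of the observed signs is at most one. So Condition E holds with any normal-Wishart $q_0$.

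The outer step draws each $\omega_i$ from $N(X_i\mu,I+X_iTX_i^\top)$ restricted to an orthant. This can be done exactly, one group at a time, by rejection sampling (e.g., Botev (2017)). Each cycle of the cumulative EM algorithm consists of normal draws of the $\psi_i$ and a normal-Wishart draw of the parameter.

The pooled algorithm uses the closed form

$$f_1(\omega|\theta)=p(\theta)\prod_{i=1}^mN(\omega_i;X_i\mu,I+X_iTX_i^\top).$$

The random effects are integrated out, so only the missing information in $\omega$ enters (3.5).

### 4.2. Hierarchical t model

Let $Y_i|\beta_i,v_i\sim N(X_i\beta_i,\sigma^2I_{n_i}/v_i)$, with independent $\beta_i\sim N(\mu,T)$ and $v_i\sim\mathrm{Gamma}(\nu/2,\nu/2)$, where $\nu$ is known. Take $Y_{\text{mis}\,1}=v$, $Y_{\text{mis}\,2}=\beta$ and $\theta=(T^{-1}\mu,T^{-1},\sigma^{-2})$. Multiply the prior above by $\sigma^{-a}\exp(-b/\sigma^2)$, with $a,b>0$.

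Given $v_i$, the response is normal with variance $\sigma^2I_{n_i}/v_i+X_iTX_i^\top$, so $f_1$ again has a closed form. This normal density is at most $(v_i/2\pi\sigma^2)^{n_i/2}$. Each $v_i$ can therefore be drawn exactly by rejection from a gamma distribution with shape $(\nu+n_i)/2$ and rate $\nu/2$. The same bound shows that the density of the observed data is at most a multiple of $\sigma^{-\sum n_i}$. The posterior thus has compact level sets, and Condition E holds with a conjugate $q_0$.

## 5. Discussion

A simulated E-step is compatible with exact ascent once the parameter is treated as a draw and the imputations are retained. As with EM, stability and convergence of the likelihood then follow from ascent. Nesting contributes in two ways: any number of inner cycles preserves ascent, and retaining a smaller augmentation reduces the limiting Monte-Carlo error.

There are three limitations. First, exact ascent uses exact draws. Suppose Markov chains are substituted, so that iteration $t$ is within total variation distance $\epsilon_t$ of its exact conditional law. A coupling then makes the whole run agree with an exact run with probability at least $1-\sum_t\epsilon_t$, and we claim no more in that case.

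Second, the pooled density (3.2) is explicit but not conjugate, and the cost of evaluating it grows with $t$. Theorem 5 counts only draws of the latent variables. This is appropriate when those draws are expensive and the parameter has modest dimension.

Third, Theorems 4 and 5 are asymptotic. Early imputations can delay a run that starts far from the mode, and reaching a distant mode may require very large pools. Since $q_0$ is arbitrary in Theorem 1, it can be centered at the output of a preliminary Monte-Carlo EM run. Whether exact ascent can be combined with fast progress from a poor start remains open.
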